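# The Nonincrease of Scalar Functions Along Solutions to Constrained Differential Inclusions Is Not a Borel Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the nonincrease of a lower semicontinuous function along the solutions to a constrained differential inclusion has no necessary and sufficient infinitesimal characterization. Nor does it have a complete system of Lyapunov-like certificates with a Borel verification condition. This already happens for the convex hull of two linear vector fields on an open half-space, and for two linear vector fields on a closed half-space. In both cases, the points from which a solution can flow may form a non-Borel set, and the decision problem for rational data is $\Pi^1_1$-complete. With three matrices, one system realizes every Suslin subset of an interval. The construction also gives a switched linear system with two modes whose reachable set at a fixed time is not Borel.

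## 1 Introduction

### 1.1 Background

Lyapunov and barrier methods rely on recognizing, without solving a system, that a function $B$ does not increase along its solutions. For an unconstrained Lipschitz inclusion $\dot x\in F(x)$ and a lower semicontinuous $B$, a proximal inequality does this exactly [1].

Maghenem, Melis, and Sanfelice [2] asked for an exact condition when the state is confined to an arbitrary set $C$. They gave one under hypotheses relating $F$ to the boundary of $C$, and asked whether those hypotheses can be weakened. The difficulty is to tell which velocities generate solutions. Some infeasible velocities can be removed using auxiliary functions [3]. For a single polynomial vector field, finitely many Lie derivatives settle the invariance of semialgebraic sets under semialgebraic constraints [4, 5].

### 1.2 Motivation

When a first-order condition is inconclusive, there are two usual remedies. One can use derivatives of higher order, or one can allow an auxiliary function and prove a converse theorem, as is done for safety in [6, 7]. The extension of the latter results to constrained systems is raised in [7].

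An undecidability theorem would exclude neither an infinite list of higher-order conditions nor a converse theorem. To exclude both, one needs a lower bound from descriptive set theory. We prove the strongest possible such bound, for linear dynamics and one linear constraint.

### 1.3 Contributions

- When $B$ is lower semicontinuous and $C$ is a half-space, we encode an arbitrary $\Sigma^1_1$ set, up to dyadic points, in the set of points from which solutions flow (Theorem 1). Hence, the problem of [2] has no solution in the generality in which it is posed, even if certificates are allowed (Corollary 1). A single system encodes all Suslin subsets of an interval (Corollary 2).
- When there is no constraint, we show that the fixed-time reachable set of a switched linear system with two modes can be non-Borel. Point-to-point reachability for such systems is $\Sigma^1_1$-complete (Theorem 2).
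- When $B$ is continuous, or there is one matrix, or $C$ is closed and $F$ is convex-valued, we show that the obstruction disappears (Propositions 1 and 2).

The closest results known to us are the following. Undecidability holds for constant-rate systems among polyhedral obstacles [8], and for stability of polynomial and switched linear systems [9, 10]. Those properties are all Borel. Zeno trajectories of discontinuous piecewise constant vector fields recognize arithmetical and hyperarithmetical sets of integers [11, 12]. Arc components of general compact sets can be non-Borel [13]. Bang-bang reachable sets of bilinear systems need not be closed [14].

Several ingredients of our proof are borrowed. They are self-similar chattering [15], computation in shrinking time steps [11], the use of unbounded choices to reach $\Sigma^1_1$ [16], linearization by monomials [17], and the Diophantine representation theorem [18]. The classical device of a coordinate that integrates a square is also used. The new step is a simulation by only two polynomial vector fields that can be enforced by one inequality.

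**Notations and preliminaries.** We write $\mathbb D$ for the dyadic rationals, $\mathbf 1=(1,\dots,1)$, and $|\cdot|_1$ for the $\ell^1$ norm. The proximal subdifferential is $\partial_P$. The derivative of a function $p$ along a vector field $V$ is $Vp$. A *Suslin* (analytic) set is a projection of a Borel subset of a product of Polish spaces. The symbol $\Sigma^1_1$ denotes the effective (lightface) Suslin sets, and $\Pi^1_1$ their complements. The facts we use about these classes are in the Appendix.

## 2 Constrained Differential Inclusions

Consider
$$\mathcal H_f=(C,F):\qquad \dot x\in F(x),\quad x\in C\subset\mathbb R^n .$$
We use the notion of solution from [2].

**Definition 1.** A solution is a locally absolutely continuous function $\phi$, defined on an interval with minimum $0$, such that $\phi(0)\in\operatorname{cl}C$, $\phi(t)\in C$ at interior times, and $\dot\phi\in F(\phi)$ almost everywhere. It is *nontrivial* if the interval is not a point. The set of initial points of nontrivial solutions is $\tilde C$.

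In [2], the set $C$ is arbitrary and the standing hypothesis is the following.

**Assumption 1.** $F$ is upper semicontinuous, with compact convex values.

Given matrices $A_0,\dots,A_k$ and a vector $c\ne0$, we study the systems
$$\text{(I)}\quad F(x)=\operatorname{co}\{A_0x,\dots,A_kx\},\qquad C=\{x:c^\top x>0\},$$
$$\text{(II)}\quad F(x)=\{A_0x,\dots,A_kx\},\qquad C=\{x:c^\top x\ge0\}.$$
Both maps are globally Lipschitz. System (I) satisfies Assumption 1. System (II) is a switched system with measurable switching.

**Remark 1.** For both systems, $\tilde C$ is Suslin. Indeed, the triples consisting of an initial point, a positive time, and an $L^1$ control that generate a solution form a Borel set. For rational data this set has an arithmetical definition, so $\tilde C$ is $\Sigma^1_1$.

## 3 Problem Statement, Motivational Application, and Existing Solutions

**Problem 1** ([2]). Characterize the following property by infinitesimal conditions on $(C,F,B)$:

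$(\star)$ $\;B\circ\phi$ is nonincreasing for every solution $\phi$ to $\mathcal H_f$.

A negative answer requires a precise notion of condition, and we adopt a broad one. Fix $\mathcal H_f$ and a family of functions $B_\xi$, $\xi\in[1,2]$.

**Definition 2.** A *criterion* is a Polish space $\mathcal Z$ of certificates together with a Borel set $\mathcal V\subset[1,2]\times\mathcal Z$. It *accepts* $\xi$ if $(\xi,\zeta)\in\mathcal V$ for some $\zeta$. It is *sound* if $B_\xi$ satisfies $(\star)$ whenever $\xi$ is accepted, and *complete* if the converse holds.

**Remark 2.** Our data will be semialgebraic, jointly with $\xi$. Definition 2 then covers the following.

- Conditions built from tangent cones of any order, normal cones, subdifferentials, and Dini derivatives. By the Tarski–Seidenberg theorem, each defines a semialgebraic set of parameters.
- Countable Boolean combinations of these, such as conditions on all Lie brackets.
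- The existence of countably many $C^1$ functions of $(t,x)$ satisfying countably many continuous differential inequalities, strict or not, on semialgebraic sets. The failure of one such inequality is an $F_\sigma$ condition, because semialgebraic sets are $\sigma$-compact.

### 3.1 Motivational Application

For a closed set $X_o$, let $B$ equal $0$ on $X_o$ and $1$ elsewhere. This function is lower semicontinuous, and $(\star)$ says that no solution leaves $X_o$. Thus Problem 1 contains the problem of characterizing forward pre-invariance. A converse theorem with smooth barrier functions would give a sound and complete criterion for it. In our examples, $X_o$ is a single point.

### 3.2 Existing Results

Let $F$ be locally Lipschitz, with nonempty compact convex values, and let $B$ be lower semicontinuous.

- For an open set $O$, the function $B$ is nonincreasing along all solutions contained in $O$ if and only if
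$$\langle\eta,v\rangle\le0\qquad\forall x\in O,\quad\forall\eta\in\partial_PB(x),\quad\forall v\in F(x);\tag{1}$$
see [1, Chapter 4, Theorem 6.3].
- Under constraints, [2, Theorem 1] gives an inequality on $\tilde C$ involving proximal normals to the constrained epigraph. Its necessity uses continuous selections of $F\cap T_C$, where $T_C$ is the contingent cone. Its sufficiency uses $F\subset T_C$ near $\partial C\cap\tilde C$.

## 4 Challenges in the Constrained Case

A solution may exist only because of infinitely many switchings near its initial time.

**Example 1.** In the $(s,w)$-plane, let $V_0=(1,0)$ and $V_1=(-1,2s)$. They preserve $w$ and $w+s^2$, respectively. From $(0,r^2)$, follow $V_0$ until $s=13r/16$, then $V_1$ until $s=-19r/16$, and then $V_0$ until $s=0$. This takes time $4r$, ends at $(0,r^2/4)$, and stays in $C=\{s^2\le6w\}$.

By repeating the motion, we reach the origin in finite time. Hence $\dot x\in\{-V_0(x),-V_1(x)\}$ has a solution in $C$ that leaves the origin. Neither vector field alone provides one. $\square$

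We will make each such oscillation execute one instruction of a program. Two difficulties arise. Two vector fields must execute all the instructions, in the right order. Moreover, a half-space leaves room for errors, so we must control every admissible trajectory, including those generated by convex combinations.

## 5 Main Results

### 5.1 When $B$ is Lower Semicontinuous and $C$ is a Half-Space

**Theorem 1.** Let $k\ge1$ and let $S\subset[1,2]^k$ be $\Sigma^1_1$. There exist $n$, nilpotent matrices $A_0,\dots,A_k\in\mathbb Q^{n\times n}$, a nonzero $c\in\mathbb Q^n$, and an injective polynomial map $\Gamma:\mathbb R^k\to\{c^\top x=0\}$ with rational coefficients, with the following property. Put
$$B_\xi(x)=\begin{cases}0&x=\Gamma(\xi),\\1&x\ne\Gamma(\xi).\end{cases}$$
For each of the systems (I) and (II), and each $\xi\in\mathbb R^k\setminus\mathbb D^k$,
$$\xi\in S\iff\Gamma(\xi)\in\tilde C\iff B_\xi\text{ violates }(\star).$$

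We first construct a machine, then realize it by polynomial vector fields, and finally linearize them.

#### A machine with shrinking steps

By Lemma 5(1), there is a computable tree $\mathcal T$ over the alphabet $\{0,1\}^k\times\mathbb N$ such that $S$ consists of the points $\mathbf 1+\sum_{j\ge1}2^{-j}d_j$, where $(d_j)$ is the first component of an infinite branch. Code finite sequences computably by natural numbers, with the root coded by $0$. For a node $J$ of length $l$, put
$$\nu(J)=(1-2^{-l-1})\mathbf 1+\sum_{j\le l}2^{-j}d_j\in\mathbb D^k .$$
Along a branch, $\nu$ increases strictly in every coordinate and converges to the corresponding point of $S$.

By Lemma 4, there is an integer polynomial $H$ such that, for $X,J,D\in\mathbb Z$ and $U\in\mathbb Z^k$, the equation $H(X,J,U,D,W)=0$ has an integer vector solution $W$ exactly when
$$J\in\mathcal T,\qquad X\text{ is a prefix of }J,\qquad D\ge1,\qquad U=D\nu(J).\tag{2}$$
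The case $X=J$ is allowed.

A *configuration* consists of a vertex $q\in\{q_1,q_2,q_3\}$, a scale $r>0$, clocks $\theta\in\mathbb R^k$, and counters $Y=(X,J,U,D,W,E)$, where $E\in\mathbb R^k$. We call $(J,U,D,W,E)$ the *bank*. Each edge $e$ has an increment $\beta_e$, a guard $G_e(r,\theta,Y)$, and a multiplier $\lambda_e$:

| Edge | $\beta_e$ | $G_e$ | $\lambda_e$ |
|---|---|---|---|
| loops at $q_1$ and at $q_2$ | $\pm1$ on one entry of the bank | $0$ | $1$ |
| idle loop at $q_2$ | $0$ | $0$ | $1$ |
| loops at $q_3$ | $\pm1$ on $X$ | $0$ | $1$ |
| $q_1\to q_2$ | $0$ | $\lVert(J,U,D,W,E)\rVert^2$ | $1$ |
| $q_2\to q_3$ (the *test*) | $0$ | $H(2^{-N}X,J,U,D,W)^2+\lVert D(\theta+\kappa rE)-U\rVert^2$ | $1$ |
| $q_3\to q_1$ | $0$ | $X-J$ | $1/2$ |

Here $N=2m+1$, where $m$ is one more than the number of edges. The integer $\kappa$ is chosen below. Give the edges lengths $\ell_e$ that are distinct nonnegative powers of $10$, with $\ell_e=1$ for the idle loop.

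A *step* along $e:q\to q'$ is permitted when $G_e(r,\theta,Y)=0$. Its effect is
$$(q,r,\theta,Y)\longmapsto\big(q',\ \lambda_er,\ \theta+\Delta,\ \lambda_e^{-N}(Y+\beta_e)\big),\tag{3}$$
where $\Delta\ge0$ is any vector with $|\Delta|_1=4\ell_er$. We call $4\ell_er$ the *cost* of the step. The steps $q_3\to q_1$ divide a run into *rounds*.

**Lemma 1.** The integer $\kappa$ and a rational $r_0>0$ can be chosen so that, for every $\xi\in S$, some run from $(q_1,r_0,0,0)$ has infinitely many rounds and satisfies $\theta\to\xi$.

*Proof.* Let $J^0=0,J^1,\dots$ be the nodes of a branch giving $\xi$. Choose integer zeros of $H$ for the pairs $(X,J)=(J^l,J^l)$ and $(J^{l-1},J^l)$. Let $L_0\le L_1\le\cdots$ be positive integers such that $L_l$ bounds the absolute values of their entries up to index $l$. We can take $L_0$ independent of the branch.

Number the rounds by $j\ge j_0$, with scales $2^{-j}$. We will choose levels $l_j$ with $l_{j_0-1}=l_{j_0}=0$ and $l_j-l_{j-1}\in\{0,1\}$. In round $j$, empty the bank. Then load the chosen zero for $(J^{l_{j-1}},J^{l_j})$, together with $E=L_{l_j}\mathbf 1$. Take the test, and set $X=J$. The test is permitted if the clocks equal
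$$\theta^j=\nu(J^{l_j})-\kappa2^{-j}L_{l_j}\mathbf 1 .$$

The steps needed to arrive at test $j$, from the previous test or from the start, cost at most $\kappa_02^{-j}L_{l_j}$. Here $\kappa_0>0$ depends only on the graph and its lengths. Their cost is a multiple of $4\cdot2^{-j}$, which is the cost of an idle step. Fix a multiple $\kappa$ of $4$ with $\kappa\ge\kappa_0$, and put $\theta^{j_0-1}=0$. It suffices to arrange that
$$\theta^j-\theta^{j-1}\ge0,\qquad |\theta^j-\theta^{j-1}|_1\in4\cdot2^{-j}\mathbb Z,\qquad |\theta^j-\theta^{j-1}|_1\ge\kappa_02^{-j}L_{l_j}.\tag{4}$$

For $j=j_0$, the difference is $(\frac12-\kappa2^{-j_0}L_0)\mathbf 1$. Thus (4) holds for a large $j_0$ independent of the branch. Put $r_0=2^{-j_0}$.

If $j>j_0$ and $l_j=l_{j-1}=l$, the difference is $\kappa2^{-j}L_l\mathbf 1$, and (4) holds. If the level passes from $l$ to $l+1$, the difference is
$$\nu(J^{l+1})-\nu(J^l)+\kappa2^{-j}(2L_l-L_{l+1})\mathbf 1,$$
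and (4) holds for all large $j$. We therefore stay at each level until it is possible to advance.

Then $l_j\to\infty$. The sequence $\theta^j$ is monotone and bounded, so (4) gives $2^{-j}L_{l_j}\to0$. Hence $\theta^j\to\xi$. $\blacksquare$

#### The vector fields

For each edge, put
$$a_e=\ell_e-\frac{1-\lambda_e^2}{4\ell_e},\qquad b_e=\ell_e+\frac{1-\lambda_e^2}{4\ell_e}.$$
Then
$$a_e+b_e=2\ell_e,\qquad 1+a_e^2=\lambda_e^2+b_e^2 .$$
The *slopes* $a_e$ and $b_e/\lambda_e$ lie in $(\ell_e/2,3\ell_e)$ and coincide exactly when $\lambda_e=1$. So different edges have different slopes, and the set $\Sigma$ of all slopes has $m$ elements. Fix an integer $K>(\max\Sigma)^2$ and distinct rationals $\tau_q\in[1,2]$, one for each vertex.

The state is $\chi=(s,w,y,\theta,f,z)$, where $s,w,z$ are scalars, $f\in\mathbb R^2$, and $y=(y_0,\bar y)$. The scalar $y_0$ records the vertex, and $\bar y$ represents $r^NY$.

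An edge $e:q\to q'$ has two *junctions* at each scale $r\ne0$. In the coordinates $(s,w,y_0)$, they are
$$\text{the peak }(a_er,\ r^2,\ \tau_qr^N)\quad\text{and the valley }(-b_er,\ \lambda_e^2r^2,\ \tau_{q'}\lambda_e^Nr^N).$$
Negative scales are included because the polynomial equations below cannot exclude them.

Choose a vector polynomial $P(s,w)=\sum_{j=0}^mc_js^{2j+1}w^{m-j}$ with rational coefficients such that
$$P(a_e,1)=-P(-b_e,\lambda_e^2)=\tfrac12\big(\lambda_e^N\tau_{q'}-\tau_q,\ \beta_e\big)\tag{5}$$
for every edge. We have $P(rs,r^2w)=r^NP(s,w)$ for all real $r$. Thus (5) prescribes one value of $P(\sigma,1)$ for each $\sigma\in\Sigma$, and Lagrange interpolation in $\sigma^2$ provides $P$. Let $P_0$ be its first component.

We record two identification properties.

**(P1)** At a junction, $(w,y_0)=(R^2,\tau_vR^N)$, where $(v,R)=(q,r)$ for the peak and $(v,R)=(q',\lambda_er)$ for the valley. Since $N$ is odd, $(w,y_0)$ determines $v$ and $R$.

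**(P2)** At both junctions of $e$,
$$(w+s^2,\ y_0+P_0)=\big((1+a_e^2)r^2,\ \tfrac12(\tau_q+\lambda_e^N\tau_{q'})r^N\big).$$
This pair determines $e$ and $r$. Indeed, the coefficient of $r^N$ lies in $[\frac12,2]$, while the numbers $1+a_e^2$ of different edges differ by a factor greater than $16$. Hence the ratio $(y_0+P_0)^2/(w+s^2)^N$ distinguishes the edges.

Next, define
$$\Pi_e^+=(w-r^2)^2+(y_0-\tau_qr^N)^2+\big(r^{N'}G_e(r,\theta,r^{-N}\bar y)\big)^2,\qquad\text{with } r=s/a_e,$$
$$\Pi_e^-=(w-\lambda_e^2r^2)^2+(y_0-\tau_{q'}\lambda_e^Nr^N)^2,\qquad\text{with } r=-s/b_e,$$
where $N'$ is large enough to clear denominators. Set
$$p=(p_1,p_2)=\Big(\prod_{\sigma\in\Sigma}(s^2-\sigma^2w),\ \prod_e\Pi_e^+\Pi_e^-\Big),\qquad g=f+p .$$

The vector fields are defined as follows.

- Along $V_0$, we have $\dot s=1$ and $\dot z=-|f|^2$. All other coordinates are constant.
- Along $V_i$, $1\le i\le k$, we have $\dot s=-1$, $\dot\theta_i=2$, and $\dot z=-|g|^2$. The other clocks are constant, and so are $w+s^2$, $\;y+P(s,w)$, and $g$.

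These rules give polynomial vector fields with rational coefficients. They are triangular: in the order $s,w,y,\theta,f,z$, the derivative of each block depends only on earlier blocks.

A *trajectory* is a solution to $\dot\chi=\sum_i\mu_i(t)V_i(\chi)$, with measurable $\mu_i\ge0$ and $\sum_i\mu_i=1$. It is *ordinary* if every $\mu_i$ takes values in $\{0,1\}$. By triangularity, trajectories do not blow up in either time direction.

For an odd integer $M$, to be fixed in Lemma 3, the constraint function is
$$h=(Kw)^M-s^{2M}-z .$$
Let $\chi_{\rm in}$ be the state with $w=r_0^2$, $y_0=\tau_{q_1}r_0^N$, and all other coordinates zero. Let $\chi_\xi$ be the state with $\theta=\xi$ and all other coordinates zero.

**Lemma 2.** For each $\xi\in S$, an ordinary trajectory goes from $\chi_{\rm in}$ to $\chi_\xi$ in time $|\xi|_1$, with $h>0$ before its final time.

*Proof.* Represent a configuration $(q,r,\theta,Y)$ by
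$$s=0,\qquad w=r^2,\qquad y=r^N(\tau_q,Y),\qquad f=0,\qquad z=0 .$$
To execute a permitted step along $e$, follow $V_0$ until $s=a_er$. Then follow each $V_i$, $i\ge1$, for time $\Delta_i/2$, which brings $s$ to $-b_er$. Finally, follow $V_0$ until $s=0$.

The first arc ends at the peak, where $p=0$ because the guard holds. Thus $g=0$ during the descent. By (5), the descent ends at the valley and adds $r^N\beta_e$ to $\bar y$. There $p=0$ again, so $f=0$. Consequently, $z$ stays zero and the final state represents the right side of (3).

On each of the three arcs, $w>0$ and $s^2/w$ is largest at a junction. Hence $s^2<Kw$, and $h>0$.

Apply this to the run in Lemma 1. The elapsed time is $s+\sum_i\theta_i$, so the total time is $|\xi|_1$. The trajectory has a limit at that time, with $s=w=y_0=z=0$ and $\theta=\xi$. In every round, each of $f$, the bank, and $X-J$ vanishes at some time. Hence the limit is $\chi_\xi$. $\blacksquare$

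The next lemma shows that the constraint forces every trajectory to follow the machine.

**Lemma 3.** For all sufficiently large odd $M$, the following holds. If a trajectory on $[0,T]$ satisfies $h\ge0$ and $w(T)=z(T)=0$, then either $w$ vanishes identically near $T$, or $\theta(T)\in S\cup\mathbb D^k$.

*Proof.* We have
$$z(t)=\int_t^T\big(\mu_0|f|^2+(1-\mu_0)|g|^2\big)\ge0 .$$
Thus $h\ge0$ gives $w\ge0$. With $\rho=\sqrt w$ and $\delta=\rho^{M/2}$, it also gives
$$s^2\le K\rho^2,\qquad z\le K^M\delta^4 .\tag{6}$$
Since $|\dot w|\le2|s|$, the function $\rho$ is $\sqrt K$-Lipschitz.

Take $t_0$ close to $T$ with $\rho(t_0)>0$, and let $T'\le T$ be the next zero of $\rho$. We work on $[t_0,T')$, where $\rho$ is as small as we wish. Implied constants may depend on $M$ and on the trajectory, but not on $t_0$.

Call a quantity *negligible* if it is $O(\rho^{\gamma M-\gamma'})$, where $\gamma>0$ and $\gamma'$ depend only on the machine and the fields $V_i$. Write $\approx$ for equality up to a negligible error. This notion is preserved by taking fixed roots and dividing by fixed powers of $\rho$. Only finitely many pairs $(\gamma,\gamma')$ occur below. We fix $M$ so large that all the exponents exceed $N+2$.

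The *up time* and *down time* of an interval are the integrals of $\mu_0$ and $1-\mu_0$ over it. The quantities $w,y$ vary by $O(\text{down time})$. The quantities $w+s^2,\ y+P$ vary by $O(\text{up time})$.

*Step 1: $\min\{|f|,|g|\}\le\delta$.* Suppose both exceed $\delta=\delta(t)$ at time $t$. They are Lipschitz, and $T-t\ge\rho(t)/\sqrt K$. So both exceed $\delta/2$ on a subinterval of $[t,T]$ whose length is a fixed multiple of $\delta$. Then $z(t)$ is at least a fixed multiple of $\delta^3$, contradicting (6).

Call $t$ a *contact* if $|p|\le2\delta$ at $t$. Contacts form a closed subset of $[t_0,T')$.

*Step 2: intervals without contacts.* On such an interval, the relatively closed sets $\{|f|\le\delta\}$ and $\{|g|\le\delta\}$ are disjoint and cover the interval. Hence either $|g|>\delta$ throughout, or $|f|>\delta$ throughout. Call the interval *rising* in the first case and *falling* in the second.

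Let $\rho_*$ be the value of $\rho$ at its left end. As long as $\rho\ge\rho_*/(2\sqrt{1+K})$, (6) bounds the down time of a rising interval, or the up time of a falling interval, by $O(\rho_*^M)$. Thus $w$, respectively $w+s^2$, is constant up to a negligible error.

Since $w\le w+s^2\le(1+K)w$, the threshold for $\rho$ is never reached. The estimates therefore hold on the whole interval, and $\rho$ is comparable to $\rho_*$ there. In particular, the interval cannot extend to $T'$, so contacts accumulate at $T'$.

*Step 3: contacts.* At a contact, some factor of $p_2$ is negligible. Hence $(s,w,y_0)$ is negligibly close to a junction at a scale $r$, with $|r|$ comparable to $\rho$. If this is the peak of $e$, then
$$G_e(r,\theta,r^{-N}\bar y)\approx0.\tag{7}$$
The pair $(s/\rho,y_0/\rho^N)$ identifies the edge, the kind of junction, and the sign of $r$.

We claim that there is $\varepsilon>0$ such that two contacts at distance at most $\varepsilon\rho$ are negligibly close in time. For $i\ge1$,
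$$V_0(s^2-\sigma^2w)=2s,\qquad V_i(s^2-\sigma^2w)=-2(1+\sigma^2)s .$$
Exactly one factor of $p_1$ vanishes at a junction. By homogeneity, for a small fixed $\varepsilon<1/(2\sqrt K)$, both $V_0p_1$ and $V_1p_1$ keep their signs and have size comparable to $\rho^{2m-1}$ during time $\varepsilon\rho$ after a contact. Moreover,
$$\dot f_1=-(1-\mu_0)V_1p_1,\qquad\dot g_1=\mu_0V_0p_1 .$$
At both contacts, Step 1 gives $|f|,|g|\le3\delta$. Integrating, we find that the up time and the down time between them are $O(\delta\rho^{1-2m})$. This proves the claim.

*Step 4: an approximate run.* Let $t_1$ be the first contact. Given $t_j$, let $t_j'$ be the last contact in $[t_j,t_j+\varepsilon\rho(t_j)]$, and let $t_{j+1}$ be the next contact. By Step 3, $t_j'\approx t_j$, and these two contacts correspond to the same junction.

Each *arc* $(t_j',t_{j+1})$ has no contacts and has length at least $\varepsilon\rho(t_j)/2$. It follows that $t_j\to T'$. Up to a negligible error, $s$ increases by the length of a rising arc and decreases by the length of a falling arc.

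Properties (P1) and (P2) distinguish finitely many values of scale-invariant ratios, so they tolerate negligible errors. By (P1), a rising arc preserves the vertex $v$ and preserves $R$ up to a negligible error. It moves $s/|R|$ from near one element of $\pm\Sigma$ to near a larger one. Thus at most $2m$ rising arcs occur consecutively.

By (P2), a falling arc joins the two junctions of one edge, at scales that agree up to a negligible error. It goes from peak to valley if $r>0$, and from valley to peak if $r<0$. The sign of the scale is the same for all arcs.

Let $e_i$ and $r_i$ be the edges and scales at the starts of the successive falling arcs. The $i$-th of them lasts at least $|r_i|$, so
$$\sum_i|r_i|\le T-t_0.\tag{8}$$
If the scales were negative, (P1) would give $\lambda_{e_{i+1}}r_{i+1}\approx r_i$. Then $|r_{i+1}|\ge|r_i|(1-|r_i|)$. By (8), the product of the factors $1-|r_i|$ is positive, so $r_i$ could not tend to zero. This contradicts (8).

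The scales are therefore positive. By (P1), $e_{i+1}$ starts at the vertex where $e_i$ ends. Let $\theta^{(i)}$ and $Y_i=r_i^{-N}\bar y$ be the values at the start of the $i$-th falling arc. Since $y$ is bounded, (5) and (7) yield
$$r_{i+1}\approx\lambda_{e_i}r_i,\qquad Y_{i+1}\approx\lambda_{e_i}^{-N}(Y_i+\beta_{e_i}),\qquad G_{e_i}(r_i,\theta^{(i)},Y_i)\approx0.\tag{9}$$
In particular, $r_{i+1}\le r_i(1+r_i)$. With (8) and Step 2, this gives
$$\sup_{[t_0,T']}\rho=O(\rho(t_0)).\tag{10}$$

*Step 5: the limit of the clocks.* By (8) and (9), the halving edge occurs infinitely often, since otherwise $r_i$ would not tend to zero. For the same reason, the scales within a late round differ by a factor of at most two.

If round $j$ has $n_j$ steps and initial scale $\bar r_j$, then (8) gives $n_j\bar r_j\to0$. The errors in (9) therefore remain negligible when summed over two successive rounds.

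At $q_1\to q_2$, the bank is negligible. At the test, it is thus negligibly close to an integer vector $(J_j,U_j,D_j,W_j,E_j)$ of norm at most $n_j$. The last guard of the preceding round shows that $2^{-N}X\approx J_{j-1}$ at the test.

All these integers are $O(1/\bar r_j)$. So $H(J_{j-1},J_j,U_j,D_j,W_j)$ is negligible. It is an integer, and hence it is zero for large $j$. By (2), $J_j\in\mathcal T$, the node $J_{j-1}$ is a prefix of $J_j$, $D_j\ge1$, and $U_j=D_j\nu(J_j)$. The second term of the test now gives
$$|\theta-\nu(J_j)|\le2\kappa\bar r_jn_j+o(1)\longrightarrow0 .$$
If $J_j$ is eventually constant, then $\theta(T')\in\mathbb D^k$. Otherwise, these nodes determine an infinite branch, and $\theta(T')\in S$.

Finally, suppose $w$ does not vanish identically near $T$. If $T'<T$, some component of $\{\rho>0\}$ has its left end in $[T',T)$. Apply (10) with initial times decreasing to that end. It gives $\rho=0$ on the component, which is absurd. Hence $T'=T$. $\blacksquare$

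*Proof of Theorem 1.* Fix $M$ as in Lemma 3. By triangularity, we can give the coordinates positive integer weights so that every $V_i$ strictly lowers weighted degree. Let $\Lambda(\chi)$ list all monomials up to a weighted degree large enough to include the coordinates and the terms of $h$. Then
$$V_i\Lambda=-A_i\Lambda,\qquad h=c^\top\Lambda,$$
for rational nilpotent matrices $A_i$ and a rational $c\ne0$. Put $\Gamma(\xi)=\Lambda(\chi_\xi)$. This map is injective, and $c^\top\Gamma=0$.

If $\xi\in S$, reverse the trajectory of Lemma 2 and apply $\Lambda$. The result is a nontrivial solution to both (I) and (II) from $\Gamma(\xi)$.

Conversely, let $\phi$ be a solution from $\Gamma(\xi)$ on $[0,T]$, with $T>0$. Choose measurable weights with $\dot\phi=\sum_i\mu_iA_i\phi$, taking values in $\{0,1\}$ in case (II). Uniqueness for this linear equation gives $\phi(t)=\Lambda(\chi(T-t))$, where $\chi$ is a trajectory ending at $\chi_\xi$ with $h\ge0$.

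In case (I), $h>0$ forces $w>0$ on $(0,T)$. In case (II), if $w$ vanished on an interval, so would $s$ by (6), although $|\dot s|=1$ almost everywhere. In both cases, Lemma 3 gives $\xi\in S\cup\mathbb D^k$. This proves the first equivalence.

The argument also shows that every nontrivial solution from $\Gamma(\xi)$ is nonconstant. Since $B_\xi$ violates $(\star)$ exactly when some solution leaves $\Gamma(\xi)$, the second equivalence holds for every $\xi$. $\blacksquare$

**Remark 3.** The solutions built from Lemma 2 use only the vertices $A_ix$, and their switching times accumulate only at $t=0$. Theorem 1 is therefore unchanged if only such signals are admitted.

We can now answer Problem 1. For $\omega\in\{0,1\}^{\mathbb N}$, put
$$\alpha(\omega)=1+\sum_{j\ge1}(1+\omega_j)4^{-j}.$$
This is a computable injection into $[4/3,5/3]\setminus\mathbb D$.

**Corollary 1.** There are two rational matrices, a rational vector $c$, and a polynomial curve $\Gamma$ such that, for each of (I) and (II), the set
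$$\mathcal N=\{\xi\in[1,2]:B_\xi\text{ satisfies }(\star)\}$$
has the following properties.

1. $\mathcal N$ is not Suslin. In particular, neither $\mathcal N$ nor $\tilde C$ is Borel.
2. Every sound criterion fails to accept uncountably many points of $\mathcal N$.
3. $\mathcal N\cap\mathbb Q$ is $\Pi^1_1$-complete.

*Proof.* Take $\Omega$ and $I$ from Lemma 5(2). Apply Theorem 1 with $k=1$ and
$$S=\alpha(\Omega)\cup\{1+3^{-j-2}:j\in I\}.\tag{11}$$
The set $\alpha^{-1}(\mathcal N)$ is the complement of $\Omega$, so $\mathcal N$ is not Suslin. Also, $\mathcal N=[1,2]\setminus\Gamma^{-1}(\tilde C)$. This proves item 1.

The set accepted by a criterion is Suslin, and so is its union with a countable set. This proves item 2.

Finally, $1+3^{-j-2}\in\mathcal N$ exactly when $j\notin I$. Together with Remark 1, this proves item 3. $\blacksquare$

**Remark 4.** The conditions in [2] treat $\tilde C$ as known. For system (II), this knowledge does not remove the obstruction. Adding the zero matrix makes $\tilde C=C$. It does not affect $(\star)$, because the new solutions are nondecreasing time changes of the old ones.

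**Corollary 2.** There are three rational matrices, a rational vector $c$, and an injective polynomial map $\Gamma$ on $\mathbb R^2$ with the following property. For every Suslin set $Z\subset[1,2]$, there is $\xi_1$ such that, for both (I) and (II),
$$Z=\{\xi_2\in[1,2]:\Gamma(\xi_1,\xi_2)\in\tilde C\}.$$

*Proof.* Take $\mathcal U$ from Lemma 5(3), and apply Theorem 1 to
$$S=\{(\alpha(\omega),\xi_2):(\omega,\xi_2)\in\mathcal U\}.\tag{12}$$
No point with first coordinate $\alpha(\omega)$ lies in $\mathbb D^2$. $\blacksquare$

By Remark 1, only Suslin sets can arise in this way.

### 5.2 When $C=\mathbb R^n$ and $F$ is Finite-Valued

Endpoint conditions can replace the state constraint.

**Theorem 2.** Let $S$ and $A_0,\dots,A_k$ be as in Theorem 1. There are a rational point $x_o$ and an injective polynomial map $\hat\Gamma$ with rational coefficients, with the following property. Let $\mathcal R$ be the reachable set at time $2k+1$ of
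$$\dot x\in\{-A_0x,\dots,-A_kx\},\qquad x(0)=x_o .$$
For every $\xi\in[1,2]^k\setminus\mathbb D^k$,
$$\hat\Gamma(\xi)\in\mathcal R\iff\xi\in S .$$
In particular, for a suitable pair of matrices, $\mathcal R$ is not Borel and $\mathcal R\cap\mathbb Q^n$ is $\Sigma^1_1$-complete. For a suitable triple, every Suslin subset of $[1,2]$ is a section of $\hat\Gamma^{-1}(\mathcal R)\cap[1,2]^2$.

*Proof.* Put $T=2k+1$. Let $\hat\chi_\xi$ have $s=T-\sum_i\xi_i$, $\theta=\xi$, and all other coordinates zero. Set $x_o=\Lambda(\chi_{\rm in})$ and $\hat\Gamma(\xi)=\Lambda(\hat\chi_\xi)$. If $\xi\in S$, follow the trajectory of Lemma 2 and then $V_0$ to reach $\hat\chi_\xi$ at time $T$.

Conversely, suppose an ordinary trajectory joins these states. The nonincreasing function $z$ is then identically zero. By continuity, $f=0$ or $g=0$ at every time.

Consider a component of the set of times at which $s^2>Kw$. There $p_1\ne0$. By connectedness, either $g\ne0$ throughout and $\mu_0=1$, or $f\ne0$ throughout and $\mu_0=0$. In either case, $s^2-Kw$ is a strictly convex quadratic function of time. It vanishes at the left end of the component and is positive inside, so it is increasing. Thus the only component is an interval $(T_1,T]$, with $T_1>0$.

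If $\mu_0=0$ there, the derivative of $s^2-Kw$ would be $-2(1+K)s$, which is negative at $T$. Hence $\mu_0=1$ there, so $w(T_1)=0$ and $\theta(T_1)=\xi$.

On $[0,T_1]$ we have $h\ge0$. Also, $w$ vanishes on no subinterval, because $|\dot s|=1$. Lemma 3 gives $\xi\in S\cup\mathbb D^k$.

The last assertions follow by taking the sets (11) and (12). The $\Sigma^1_1$ upper bound follows as in Remark 1. $\blacksquare$

**Remark 5.** Since $s+\sum_i\theta_i=t$, the point $\hat\Gamma(\xi)$ cannot be reached at any other time. Thus safety of a two-mode switched linear system, with one initial point and one unsafe point, also has no sound and complete criterion.

### 5.3 When $B$ is Continuous

The discontinuity of $B_\xi$ is essential. On a half-space, continuous functions have an exact first-order test.

**Proposition 1.** Let $C$ be an open or closed half-space. Let $F$ be locally Lipschitz with nonempty compact values, and let $B$ be continuous. Then $(\star)$ is equivalent to (1) with $O=\operatorname{int}C$.

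*Proof.* Inequality (1) is the same for $F$ and $\operatorname{co}F$. If $(\star)$ holds, Lemma 6(2) and continuity extend it to solutions of the convexified inclusion contained in $O$. This gives (1).

Conversely, assume (1). Let $\phi$ be a solution on $[0,T]$, let $L$ be a Lipschitz constant of $F$ near its image, and let $u$ be the inward unit normal to $C$. By subdividing the interval, we may assume $e^{LT}<2$.

For small $\epsilon>0$, the curve $\phi+\epsilon u$ satisfies the inclusion with an error at most $L\epsilon$. Lemma 6(1) gives an unconstrained solution $\psi_\epsilon$ with
$$|\psi_\epsilon-\phi-\epsilon u|\le\epsilon(e^{LT}-1)<\epsilon .$$
It stays in $O$, so $B\circ\psi_\epsilon$ is nonincreasing. Letting $\epsilon\to0$ proves $(\star)$. $\blacksquare$

### 5.4 When $C$ is Closed and $F$ is Convex-Valued, or $F$ is Linear

**Proposition 2.**

1. If $C$ is closed and Assumption 1 holds, the initial points of nonconstant solutions form a $\sigma$-compact set.
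2. If $F(x)=\{Ax\}$ and $C$ is a half-space as in (I) or (II), then $\tilde C$ is semialgebraic.

*Proof.* For rational $T>0$ and an integer $j\ge1$, consider the solutions on $[0,T]$ with $|\phi|\le j$ and $|\phi(T)-\phi(0)|\ge1/j$. They form a compact set by Lemma 6(3). Taking initial points and the union over $T$ and $j$ proves item 1.

For item 2, the sign of $c^\top e^{tA}x$ for small $t>0$ is that of the first nonzero number among $c^\top A^jx$, $0\le j<n$. If all of them vanish, the function is identically zero. $\blacksquare$

Thus two matrices are the minimum for a non-Borel $\tilde C$, and one cannot combine the closed set in (II) with the convex map in (I).

## 6 Conclusion

Two linear vector fields and one linear inequality make the nonincrease of a lower semicontinuous function as complex as its definition permits. Any exact characterization in the sense of Definition 2 therefore needs hypotheses beyond Assumption 1 and Lipschitz continuity of $F$. Our obstruction does not apply to closed constraints with convex velocity sets. The dimension in our construction is large, and the smallest dimension in which a switched linear system has a non-Borel reachable set remains to be determined.

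## Appendix A: Supporting Results

**Lemma 4** (Davis–Putnam–Robinson–Matiyasevich; see [18]). Every computably enumerable subset of $\mathbb Z^j$ is a projection of the set of integer zeros of an integer polynomial.

**Lemma 5** (see [19]). Suslin sets include the Borel sets and are closed under projections, countable unions, and continuous preimages. The class $\Sigma^1_1$ is closed under finite unions and under images and preimages by computable maps. Furthermore:

1. For a finite alphabet $\mathcal A$, each $\Sigma^1_1$ subset of $\mathcal A^{\mathbb N}$ is the projection of the set of infinite branches of a computable tree over $\mathcal A\times\mathbb N$.
2. There is a $\Sigma^1_1$ set $\Omega\subset\{0,1\}^{\mathbb N}$ whose complement is not Suslin. There is a set $I\subset\mathbb N$ that is $\Sigma^1_1$-complete under many-one reductions.
3. There is a $\Sigma^1_1$ set $\mathcal U\subset\{0,1\}^{\mathbb N}\times[1,2]$ whose sections are exactly the Suslin subsets of $[1,2]$.

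**Lemma 6** (see [20]). In items 1 and 2, let $F$ be locally Lipschitz with nonempty compact values.

1. Let $\phi$ be absolutely continuous on $[0,T]$, with $\operatorname{dist}(\dot\phi,F(\phi))\le\eta$ almost everywhere. Suppose $F$ is $L$-Lipschitz on a tube around $\phi$ of radius greater than $\eta(e^{LT}-1)/L$. Then some solution to $\dot x\in F(x)$ stays within $\eta(e^{LT}-1)/L$ of $\phi$.
2. On a compact interval, every solution to $\dot x\in\operatorname{co}F(x)$ is a uniform limit of solutions to $\dot x\in F(x)$.
3. Under Assumption 1, the solutions on $[0,T]$ with values in a given compact set form a compact set in the uniform norm.

## References

[1] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski. *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[2] M. Maghenem, A. Melis, and R. G. Sanfelice. Necessary and sufficient conditions for the nonincrease of scalar functions along solutions to constrained differential inclusions. arXiv:2201.13110, 2022.

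[3] R. Kamalapurkar, W. E. Dixon, and A. R. Teel. On reduction of differential inclusions and Lyapunov stability. *ESAIM: COCV*, 26:24, 2020.

[4] J. Liu, N. Zhan, and H. Zhao. Computing semi-algebraic invariants for polynomial dynamical systems. In *Proceedings of EMSOFT*, 2011.

[5] A. Platzer and Y. K. Tan. Differential equation invariance axiomatization. *Journal of the ACM*, 67, 2020.

[6] S. Ratschan. Converse theorems for safety and barrier certificates. *IEEE Transactions on Automatic Control*, 63, 2018.

[7] M. Maghenem and R. G. Sanfelice. On the converse safety problem for differential inclusions: solutions, regularity, and time-varying barrier functions. arXiv:2201.13107, 2022.

[8] S. N. Krishna, A. Kumar, F. Somenzi, B. Touri, and A. Trivedi. The reach-avoid problem for constant-rate multi-mode systems. arXiv:1707.04151, 2017.

[9] M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

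[10] I. O. Shevchenko, J. Liu, and X. Liu. Uniform stability of continuous-time switched linear systems is undecidable. arXiv:2612.44214.

[11] E. Asarin and O. Maler. Achilles and the tortoise climbing up the arithmetical hierarchy. *Journal of Computer and System Sciences*, 57, 1998.

[12] O. Bournez. Achilles and the tortoise climbing up the hyper-arithmetical hierarchy. *Theoretical Computer Science*, 210, 1999.

[13] K. Kunen and M. Starbird. Arc components in metric continua. *Topology and its Applications*, 14, 1982.

[14] H. J. Sussmann. The "bang-bang" problem for certain control systems in $GL(n,\mathbb R)$. *SIAM Journal on Control*, 10, 1972.

[15] A. T. Fuller. Study of an optimum non-linear control system. *Journal of Electronics and Control*, 15, 1963.

[16] D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *Journal of the ACM*, 33, 1986.

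[17] A. J. Krener. Bilinear and nonlinear realizations of input-output maps. *SIAM Journal on Control*, 13, 1975.

[18] Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[19] Y. N. Moschovakis. *Descriptive Set Theory*, second edition. American Mathematical Society, 2009.

[20] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.
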